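# The Optimal Growth of Mistakes in Differentially Private Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the mistakes of a Differentially Private (DP) online learner must grow with the number of rounds $T$. For fixed $\varepsilon\le1$ and any fixed non-trivial finite hypothesis class, the optimal expected number of mistakes under $(\varepsilon,\delta)$-DP is
$$\Theta\Big(\min\Big\{\tfrac1\delta,\ (\log T)^{2/3}+\sqrt{\log T\,\log\tfrac1\delta},\ \log T\Big\}\Big).$$
The lower bound holds for every learner and every non-trivial class, and scales linearly with the Littlestone dimension. It removes the concentration assumption of Dmitriev, Szabó and Sanyal (2024), and improves the later bounds of Li, Wang and Ye (2024) and Sanyal (2026). The upper bound comes from a new learner and disproves a conjecture of Dmitriev, Szabó and Sanyal.

## 1 Introduction

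Differential Privacy [7] requires that no single example has much influence on what an algorithm releases. An online learner releases a hypothesis in every round, so it must protect each example for the rest of the game. Without privacy, a class of Littlestone dimension $d$ can be learned with $d$ mistakes, however long the game lasts [14]. Known private learners make a number of mistakes that grows like $\log T$ [10, 15], and Sanyal and Ramponi [18] asked whether growth in $T$ is necessary.

Dmitriev, Szabó and Sanyal [6] proved that, for fixed $\varepsilon$, *concentrated* learners make $\Omega(\min\{\log T,1/\delta\})$ mistakes. They conjectured that this holds for all learners, already for the class $\mathrm{Point}_3$ of point functions on three elements. Li, Wang and Ye [13] confirmed the $\log T$ growth for $\delta\le\varepsilon/T$. For larger $\delta$, Sanyal [17] proved the bound $\Omega(\min\{(\log T)^{2/3},1/\delta\})$ and left open the gap to the $O(\log T)$ upper bound.

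**Main Result.** We close this gap, and find that both bounds had to move.

**Corollary 1** (informal corollary of Theorems 2 and 8). *Fix $\varepsilon\in(0,1]$. For all large $T$ and all $\delta\le\varepsilon$, the best $(\varepsilon,\delta)$-DP online learner of $\mathrm{Point}_3$ makes*
$$\Theta\Big(\min\Big\{\tfrac1\delta,\ (\log T)^{2/3}+\sqrt{\log T\,\log\tfrac1\delta},\ \log T\Big\}\Big)$$
*expected mistakes against the worst oblivious adversary.*

| $\delta$ | Previous lower bound | Previous upper bound | Optimal rate |
|---|---|---|---|
| $1/\log T$ | $(\log T)^{2/3}$ [17] | $\log T$ | $(\log T)^{2/3}$ |
| $\exp(-(\log T)^{2/3})$ | $(\log T)^{2/3}$ [13, 17] | $\log T$ | $(\log T)^{5/6}$ |
| $1/T$ | $\log T$ [13] | $\log T$ | $\log T$ |

The lower bound is asymptotically stronger than the earlier ones whenever $(\log T)^{1/3}\ll\log(1/\delta)\ll\log T$. The formal statements also give the optimal dependence on $\varepsilon\le1$.

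We also quantify the price of concentration. Suppose that on uninformative input a learner predicts some label in only a $\theta$ fraction of the rounds. Then the term $(\log T)^{2/3}$ rises to $(\log T)^{2/3}(\log\frac1\theta)^{1/3}$. The case $\theta=0$ gives the logarithmic growth proved in [6]. For $\mathrm{Point}_N$ we deduce a term $(\log T)^{2/3}(\log N)^{1/3}$ for all learners, and we match it outside a narrow range of $N$.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $c,C$ for positive absolute constants that may change between occurrences. Asymptotic notation hides absolute constants unless we say otherwise.

### 2.1 Online Learning

**Definition 1** (game). Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. The adversary fixes $f^*\in\mathcal H$ and $x_1,\dots,x_T\in\mathcal X$ in advance. In round $t$, the learner $\mathcal A$ releases any $\hat f_t\in\{0,1\}^{\mathcal X}$ and then receives $(x_t,f^*(x_t))$. Its mistake count is $M_{\mathcal A}=\sum_t\mathbb I\{\hat f_t(x_t)\ne f^*(x_t)\}$.

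Consider a complete binary tree whose internal nodes carry points of $\mathcal X$ and have outgoing edges labelled $0$ and $1$. It is *shattered* if the examples along each root-to-leaf path are consistent with some $f\in\mathcal H$. The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a shattered tree.

**Definition 2** (point classes). $\mathrm{Point}_N$ consists of the indicators of single elements of $[N]$. For $1\le s\le N$, $\mathrm{Point}^s_N$ consists of the indicators of subsets of size at most $s$.

### 2.2 Differential Privacy

**Definition 3.** Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is *$(\varepsilon,\delta)$-DP* if its output laws on any two inputs differing in one position are $(\varepsilon,\delta)$-close. The output of a learner is $(\hat f_1,\dots,\hat f_T)$.

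We use two standard consequences. If $P,P'$ are $(\alpha,\eta)$-close, $\alpha\le1$ and $|Z|\le1$, then treating the positive and negative parts of $Z$ separately gives
$$|\mathbb E'Z-\mathbb EZ|\le2\alpha\,\mathbb E|Z|+2\eta.\tag{2.1}$$
If two inputs of an $(\alpha,\eta)$-DP algorithm differ in at most $k$ positions and $0\le Z\le B$, then group privacy gives
$$\mathbb E'Z\le e^{k\alpha}(\mathbb EZ+k\eta B).\tag{2.2}$$

Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon$, with $1/0=\infty$. For an integer $n\ge1$ and $1\le\Lambda\le n$, put
$$\lambda=\min\Big\{n,\log\frac{2\varepsilon}\delta\Big\},\qquad \rho(n,\Lambda)=\min\Big\{\frac1\delta,\ \frac{n^{2/3}\Lambda^{1/3}+\sqrt{n\lambda}}{\varepsilon}\Big\}.$$

## 3 Related work

Private PAC learnability is equivalent to finite Littlestone dimension [1]. Golowich and Livni [10] showed that the same classes are privately online learnable, and Lyu [15] reduced the mistake bound to $\widetilde O(d^{9.5}\log T\log(1/\delta)/\varepsilon)$. For a fixed finite class, $O(\log T/\varepsilon)$ mistakes suffice [2, 13], and so do $O(1/\delta)$, by the *Name & Shame* algorithm [6].

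The first lower bounds were those of [6] and of Cohen, Lyu, Nelson, Sarlós and Stemmer [4]. The latter proved $\Omega(\log T)$ for point functions on $T+1$ elements when $\delta\le1/(20\log T)$. Li, Wang and Ye [13] treated all learners and all non-trivial classes for $\delta\le\varepsilon/T$, and gained a factor $d$. Truncating the game turns their result into $\Omega(\log(1/\delta))$ for larger $\delta$.

The closest work is Sanyal [17], which proves $\Omega(d\min\{(\log T)^{2/3}/\varepsilon,1/\delta\})$ for $d\ge2$, $\delta\le\min\{\varepsilon^2,1/4\}$ and $T\ge(d/\varepsilon)^2$. That part of our lower bound is therefore known. The term $\sqrt{n\lambda}$, the factor $\Lambda^{1/3}$ and the matching learner are new.

Several of our tools have precedents. Inserting examples into nested intervals comes from [4, 6]. Choosing the intervals at random, and comparing with outputs that an insertion cannot affect, is done in [17]. Accounting for variance across random scales also appears in selective prediction [16]. The factor $d$ is obtained as in [13, 17]. Dharangutte and Sanyal [5] combine the discrete Hilbert inequality with privacy in a lower bound for PAC learning thresholds. Our learner builds on the dyadic decomposition used by private counters [3, 8], the sparse vector technique [9] and amplification by subsampling [12].

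## 4 Lower Bound for Private Online Learning without the Concentration Assumption

**Definition 4.** A tuple $(f_0,f_1,x_{\rm eq},x_{\rm dif})$ with $f_0,f_1\in\mathcal H$ is *distinguishing* if $f_0(x_{\rm eq})=f_1(x_{\rm eq})$ and $f_0(x_{\rm dif})\ne f_1(x_{\rm dif})$. A class is *non-trivial* if it has such a tuple.

This slightly relaxes the definition in [6]. The only trivial classes are singletons and complementary pairs.

**Definition 5.** A learner is *$\theta$-leaning* if the following holds for some distinguishing tuple. On $T$ copies of $(x_{\rm eq},f_0(x_{\rm eq}))$, with probability at least $1/2$, at most $\theta T$ of its hypotheses agree with $f_1$ at $x_{\rm dif}$.

Every learner of a non-trivial class is $\frac12$-leaning, since $f_0$ and $f_1$ may be swapped. A learner is $\beta$-concentrated in the sense of [6] if, with probability at least $1-\beta$, none of these hypotheses agrees with $f_1$ at $x_{\rm dif}$. For $\beta\le1/2$, such a learner is $0$-leaning.

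### 4.1 Main Result

**Theorem 2.** *Let $\mathcal A$ be any $(\varepsilon,\delta)$-DP online learner of a non-trivial class $\mathcal H$.*

*(a) Let $1\le d\le\mathrm{Ldim}(\mathcal H)$ be an integer with $n=\lfloor\log(\varepsilon T/d)\rfloor\ge1$. Some adversary forces*
$$\mathbb E[M_{\mathcal A}]=\Omega\big(d\,\rho(n,1)\big).$$

*(b) Let $n=\lfloor\log(\varepsilon T)\rfloor\ge1$. If $\mathcal A$ is $\theta$-leaning with $0\le\theta\le1/2$, some adversary forces*
$$\mathbb E[M_{\mathcal A}]=\Omega\big(\rho(n,\min\{n,\log(1/\theta)\})\big).$$

The adversary inserts informative examples at a random place, and then waits for a time whose logarithm is roughly uniform over $m$ scales. The insertion cannot affect earlier outputs. So the learner's gain is the change in a weighted difference between its errors after and before the insertion. This difference is a truncated Hilbert transform of the error sequence, divided by about $m$.

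We use two properties of this transform. It is bounded in $\ell^2$, which limits the net gain from one example to $O(1/m^2)$. With $k$ examples and $m\approx n/k$, this allows $k\approx n^{2/3}$. It also has exponential tails, which offset the cost of group privacy, so a cluster of $\lambda$ examples gains only $O(\lambda/m)$. With $u$ clusters and $m\approx n/u$, this allows $u\lambda\approx\sqrt{n\lambda}$ examples.

**Monitors.** We first discard everything about the learner except its errors on one example.

**Definition 6.** An *$(\alpha,\eta)$-monitor of depth $n$* is an $(\alpha,\eta)$-DP algorithm that maps $z\in\{0,1\}^{2^n}$ to a random $\xi\in[0,1]^{2^n}$, such that for every $t$ the law of $(\xi_1,\dots,\xi_t)$ depends only on $z_1,\dots,z_t$. We set $\mathrm{cost}(z)=\mathbb E_z\sum_tz_t\xi_t$. We write $\xi(I)$ for the average of $\xi$ over an interval $I$, and $\bar\xi$ for its overall average.

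Fixing the input outside a dyadic interval, and keeping only the outputs inside it, gives another $(\alpha,\eta)$-monitor. All our monitors have $\eta\le2\alpha$. By (2.1), changing one bit then changes each $\mathbb E\xi_t$ by at most $6\alpha$.

A *window of depth $n$* is a run of $\lfloor1/\varepsilon\rfloor2^n$ consecutive rounds. The next lemma, proved in Appendix C, handles the dependence on $\varepsilon$.

**Lemma 3.** *Fix an $(\varepsilon,\delta)$-DP learner, a window of depth $n$, the examples before it, and two examples $s_{\rm eq},s_{\rm dif}$. Let $\zeta$ be the fraction of hypotheses in the window that mislabel $s_{\rm dif}$ when the window is filled with $s_{\rm eq}$. For each $\alpha\in(0,1/2]$ there is an $(\alpha,2\alpha\delta/\varepsilon)$-monitor of depth $n$ such that:*

1. *on input $0$, the average $\bar\xi$ has the law of $\zeta$;*
2. *for every $z$, some filling of the window with $s_{\rm eq}$ and $s_{\rm dif}$ causes at least $\alpha\,\mathrm{cost}(z)/(4\varepsilon)$ expected mistakes in the window.*

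**The basic move.** For an integer $m\ge2$, put
$$D=2^m,\qquad K=4^m,\qquad A=\{D+1,\dots,K-D\},\qquad L=\sum_{j=1}^D\frac1j\ge\frac m2.$$
For $f\in\mathbb R^K$, extended by zero, define
$$\tilde f(a)=\sum_{j=1}^D\frac{f_{a+j}-f_{a-j}}j.$$
If $f\in[0,1]^K$, then $|\tilde f|\le L$. Appendix B derives the following classical estimates.

**Lemma 4.** *(i) For all $f$, $\sum_a\tilde f(a)^2\le81\sum_bf_b^2$. (ii) If $f\in[0,1]^K$ and $y\ge0$, then $\frac1K\sum_{a\in[K]}(|\tilde f(a)|-y)_+\le Ce^{-cy}$.*

An *$m$-move* on a dyadic interval $I$ splits it into equal blocks $I_1,\dots,I_K$. It draws $b\in[K]$ uniformly, independently draws $j\in[D]$ with probability $1/(jL)$, and sets $a=b-j$. Each value of $a$ in $A$ has probability $1/K$, so $\Pr[a\notin A]=2^{1-m}\le1/m$.

Fix an input $z$. For $a\in A$, let $z^a$ be a possibly random input that agrees with $z$ outside $I_a$. For $a\notin A$, let $z^a=z$. For each $b$, let $f_b\in[0,1]$ be a function of the outputs in $I_b$. Then
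$$\mathbb E_{a,b}\,\mathbb E_{z^a}f_b=\frac1K\sum_b\mathbb E_zf_b+\frac1{KL}\sum_{a\in A}(\mathbb E_{z^a}-\mathbb E_z)\tilde f(a).\tag{4.1}$$
Indeed, the left side exceeds the first term by $\frac1{KL}\sum_{a\in A}\sum_j\frac1j(\mathbb E_{z^a}-\mathbb E_z)f_{a+j}$. Moreover, $(\mathbb E_{z^a}-\mathbb E_z)f_{a-j}=0$, because $I_{a-j}$ precedes $I_a$.

**Single insertions.** For $\theta\in(0,1]$ and $v\in[0,1]$, let
$$\Lambda_\theta=\ln(1+1/\theta),\qquad G_\theta(v)=\frac1{\Lambda_\theta}\ln\frac{1+\theta}{1+\theta-v}.$$
The function $G_\theta$ is increasing and convex, with $0\le G_\theta(v)\le v$. Also,
$$G_1(v)\ge\frac v2,\qquad G_\theta(1-\theta)=1-\frac{\ln2}{\Lambda_\theta}\ge\frac13\quad\text{for }\theta\le\frac12.\tag{4.2}$$

**Proposition 5.** *Let $\Lambda_\theta\le n$, $\gamma\in(0,1]$, $\alpha=\gamma/64$ and $\eta=2\alpha\delta/\varepsilon$. If an $(\alpha,\eta)$-monitor of depth $n$ has $\mathbb E_0G_\theta(\bar\xi)\ge\gamma$, then some $z$ has*
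$$\mathrm{cost}(z)\ge c\gamma^2\min\{\varepsilon/\delta,\ n^{2/3}\Lambda_\theta^{1/3}\}.$$

*Proof.* We maintain an interval $I$ and an input $z$ whose ones all precede $I$. Initially $I=[2^n]$ and $z=0$. In each step we make an $m$-move on $I$. If $a\in A$, we put a one at a uniformly random position of $I_a$. In either case we replace $I$ by $I_b$. We track the potential $\Phi=\mathbb E_zG_\theta(\xi(I))$.

Consider one step from a fixed state, and set
$$f_b=G_\theta(\xi(I_b)),\qquad u_b=\ln\frac{1+\theta-\xi(I_b)}{1+\theta-\xi(I)},\qquad\Delta=-\frac1K\sum_bu_b.$$
Then $f_b=G_\theta(\xi(I))-u_b/\Lambda_\theta$ and $\frac1K\sum_be^{u_b}=1$. Hence
$$\Delta=\frac1K\sum_b(e^{u_b}-1-u_b)\ge\frac1{3K}\sum_b\min\{u_b^2,|u_b|\}.$$

For $a\in A$, constants cancel in the transform, so $\tilde f(a)=-\tilde u(a)/\Lambda_\theta$. Split $u$ into its entries of absolute value at most $1$ and the rest. Apply Cauchy–Schwarz and Lemma 4(i) to the first part, and the triangle inequality to the second. This gives
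$$\frac1{KL}\sum_{a\in A}|\tilde f(a)|\le\frac1{\Lambda_\theta}\Big(\frac{9\sqrt{3\Delta}}L+6\Delta\Big)\le\frac1{\Lambda_\theta}\Big(\frac{32\sqrt\Delta}m+6\Delta\Big).$$
Now use (4.1), and apply (2.1) to each $\tilde f(a)/L$. Since $\alpha\le1/64$, the new potential $\Phi'$ satisfies
$$\mathbb E\Phi'\ge\Phi+\frac1{\Lambda_\theta}\mathbb E_z\Big[\frac\Delta2-\frac{\sqrt\Delta}m\Big]-2\eta\ge\Phi-\frac1{\Lambda_\theta m^2}-2\eta.$$

Later insertions lie to the right of the present one, so they do not change its contribution to the cost. In expectation, this contribution is at least
$$\frac1K\sum_{a\in A}\mathbb E_z\xi(I_a)-6\alpha\ge\mathbb E_z\xi(I)-\frac1m-6\alpha\ge\Phi-\frac1m-6\alpha.$$
If $2mk\le n$, we can take $k$ steps, for an expected cost of at least
$$k\Big(\gamma-6\alpha-\frac1m-\frac k{\Lambda_\theta m^2}-2k\eta\Big).\tag{4.3}$$

Take $k=\lfloor\min\{\varepsilon/\delta,\ \gamma n^{2/3}\Lambda_\theta^{1/3}/64\}\rfloor$, so that $k\le\gamma n/64$. If $k\ge1$, take $m=\lfloor n/(2k)\rfloor\ge n/(4k)\ge16/\gamma$. Each of the four subtracted terms in (4.3) is then at most $\gamma/8$, so the expected cost is at least $k\gamma/2$. If $k=0$, a single one at a uniformly random position costs at least $\gamma-6\alpha\ge\gamma/2$. Thus some $z$ costs at least $\frac\gamma2\max\{1,k\}$. ∎

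**Clusters.** To use clusters, we must also make the learner err on a constant fraction of the examples inside each cluster. We therefore build the clusters themselves from moves, in the manner of a Cantor set.

**Proposition 6.** *There is an absolute constant $C_0$ such that the following holds. Let $\alpha=1/64$, $\eta=2\alpha\delta/\varepsilon$ and $\lambda\ge\max\{C_0,2\log n\}$. If an $(\alpha,\eta)$-monitor of depth $n$ has $\mathbb E_0\bar\xi\ge1/2$, then some $z$ has $\mathrm{cost}(z)\ge c\sqrt{n\lambda}$.*

*Proof.* A *pattern* of size $k$, loss $\Gamma\ge0$ and depth $\nu$ is a random string $z\in\{0,1\}^{2^\nu}$ with at most $k$ ones, such that every $(\alpha,\eta)$-monitor of depth $\nu$ satisfies
$$\mathbb E\,\mathrm{cost}(z)\ge k\,\mathbb E_0\bar\xi-\Gamma.$$
The string "1" is a pattern of size $1$, loss $6\alpha$ and depth $0$. We can increase the depth of a pattern, keeping its size and loss, by placing it in a uniformly random block.

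*Merging.* Take two patterns of depth $\nu$, with sizes $k_1,k_2\ge1$ and losses $\Gamma_1,\Gamma_2$. Suppose that $k_1\le\lambda$ and $2\le m\le n$. Make an $m$-move on $[2^{\nu+2m}]$. Put the first pattern in $I_a$ if $a\in A$, and independently put the second in $I_b$. We claim that the result is a pattern of size $k_1+k_2$, depth $\nu+2m$ and loss
$$\Gamma_1+\Gamma_2+C_1k_1k_2/m,\tag{4.4}$$
where $C_1$ is an absolute constant.

Let $f_b=\xi(I_b)$, and let $z^a$ be the string that holds only the first pattern. Since $\eta\le2^{-\lambda}$, we have $\eta e^{k_1\alpha}\le2^{-\lambda/2}\le1/n\le1/m$. By (2.2), for every $y\ge0$,
$$\mathbb E_{z^a}|\tilde f(a)|\le y+e^{k_1\alpha}\,\mathbb E_0(|\tilde f(a)|-y)_++k_1L/m.$$
Take $y=k_1/c$, with $c$ from Lemma 4(ii). Summing over $a$ gives
$$\frac1{KL}\sum_{a\in A}\Big(\mathbb E_{z^a}|\tilde f(a)|+\mathbb E_0|\tilde f(a)|\Big)\le\frac{Ck_1}m.$$
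By (4.1), it follows that $\mathbb E_{a,b}\mathbb E_{z^a}f_b\ge\mathbb E_0\bar\xi-Ck_1/m$.

Condition on $a$, $b$ and $z^a$, and restrict the monitor to $I_b$. This shows that the second pattern contributes at least $k_2(\mathbb E_0\bar\xi-Ck_1/m)-\Gamma_2$ to the expected cost. The first pattern is unaffected by the second, and contributes at least $k_1(\mathbb E_0\bar\xi-1/m)-\Gamma_1$. This proves (4.4).

*One cluster.* Fix an integer $B\ge\max\{2,20C_1\}$ and set $C_0=9B$. Let $g$ be the largest power of two with $g\le\lambda/(9B)$. Start from "1". For $i=0,\dots,\log g-1$, merge two copies of the current pattern, which has size $2^i$, using $m_i=\lceil B\sqrt{2^ig}\rceil$.

By (4.4), step $i$ raises the ratio of loss to size by at most $\frac{C_1}{2B}\sqrt{2^i/g}$. We have $\sum_{i<\log g}\sqrt{2^i/g}<5/2$. So the resulting cluster has size $g$, loss at most $(6\alpha+2C_1/B)g$, and depth $2\sum_im_i\le7Bg$.

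*A chain of clusters.* Let $u=\lfloor\sqrt{n/\lambda}\rfloor\ge1$. Start from one cluster and merge $u-1$ times with $m=Bug$. Each time, the first pattern is a new cluster, padded to the required depth, and the second is the chain built so far.

The final depth is at most $7Bg+2Bu^2g\le9Bu^2g\le n$. In particular, every merge had $m\le n$. Each merge in the chain adds at most $C_1g/B$ to the losses of its parts. So the chain has size $ug$ and loss at most $(6\alpha+3C_1/B)ug\le ug/4$. After padding to depth $n$, its expected cost is at least $ug/4\ge c\sqrt{n\lambda}$. ∎

*Proof of Theorem 2.* (a) Consider a window of depth $n$ after any fixed prefix. Fix an example $s_{\rm eq}$ and a point $x$. For one of the two labels $y$, the example $s_{\rm dif}=(x,y)$ has $\mathbb E\zeta\ge1/2$.

Lemma 3 and Proposition 5, with $\theta=1$ and $\gamma=1/4$, give a filling with $\Omega(\min\{1/\delta,n^{2/3}/\varepsilon\})$ mistakes. If $\lambda\ge\max\{C_0,2\log n\}$, then Lemma 3 and Proposition 6 give a filling with $\Omega(\sqrt{n\lambda}/\varepsilon)$ mistakes. Otherwise $\sqrt{n\lambda}=O(n^{2/3})$. In both cases some filling causes $\Omega(\rho(n,1))$ mistakes.

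For $d=1$, take $s_{\rm eq}=(x_{\rm eq},f_0(x_{\rm eq}))$ and $x=x_{\rm dif}$. For $d\ge2$, take a shattered tree of depth $d$, let $s_{\rm eq}$ be its root with label $0$, and move to the corresponding child. In each of $d-1$ consecutive windows, apply the argument above to the point at the current node, and then follow the chosen label. Fill unused rounds with $s_{\rm eq}$. All examples lie on one path, so the sequence is realisable, and the mistakes in the windows add up.

(b) Let $\Lambda=\min\{n,\log(1/\theta)\}$. By (a), we may assume $\Lambda\ge3$, and it suffices to force $\Omega(\min\{1/\delta,n^{2/3}\Lambda^{1/3}/\varepsilon\})$ mistakes.

Use the tuple from Definition 5, with $s_{\rm dif}=(x_{\rm dif},f_1(x_{\rm dif}))$. Put $\theta'=2^{2-\Lambda}\in[4\theta,1/2]$. The first window of depth $n$ has at least $T/4$ rounds, so $\Pr[\zeta\ge1-\theta']\ge1/2$. By (4.2), $\mathbb EG_{\theta'}(\zeta)\ge1/6$. Since $\Lambda/6\le\Lambda_{\theta'}\le n$, Lemma 3 and Proposition 5 finish the proof. ∎

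### 4.2 Learners of $\mathrm{Point}_N$

On a large domain, a learner must lean towards the label $0$ at some point, or else pay for many negative examples. This is the dichotomy behind the bound of [4] for $N>T$. Proposition 5 lets us use it for every $N$.

**Corollary 7.** *Let $N\ge3$, $n=\lfloor\log(\varepsilon T)\rfloor\ge1$ and $\Lambda=\min\{n,\log N\}$. For every $(\varepsilon,\delta)$-DP learner of $\mathrm{Point}_N$, some adversary forces $\Omega(\rho(n,\Lambda))$ expected mistakes.*

*Proof.* By Theorem 2(a), we may assume $\Lambda\ge8$, and it suffices to force $\Omega(\min\{1/\delta,n^{2/3}\Lambda^{1/3}/\varepsilon\})$ mistakes. Let $q=\lfloor\Lambda/8\rfloor$, $\theta=2^{-q}$ and $W=16^q\le\sqrt N$. The game contains $W$ consecutive windows of depth $n-4q\ge n/2$. Take $s_{\rm eq}=(N,0)$ and fill the windows in order. Let $p_i$ be the expected fraction of hypotheses in window $i$ that predict $1$ at point $i$, if that window is filled with $s_{\rm eq}$.

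If $p_i\le\theta$, take $s_{\rm dif}=(i,1)$. Jensen's inequality and (4.2) give $\mathbb EG_\theta(\zeta)\ge1/3$, and we have $\Lambda/32\le\Lambda_\theta\le n/2$. Lemma 3 and Proposition 5 give the required mistakes in this window alone. We fill all later rounds with $s_{\rm eq}$. The indicator of $i$ realises the sequence.

If $p_i>\theta$, take $s_{\rm dif}=(i,0)$. Then $\mathbb EG_1(\zeta)\ge\theta/2$, so we can force $c\theta^3\min\{1/\delta,n^{2/3}/\varepsilon\}$ mistakes, and we go on to the next window. If this happens in all $W$ windows, the indicator of $W+1<N$ realises the sequence. The total is large enough because $W\theta^3=2^q\ge c\Lambda^{1/3}$. ∎

## 5 A Matching Upper Bound

**Theorem 8.** *Let $n=\lfloor\log(\varepsilon T)\rfloor\ge1$ and $\Lambda=\log(2N/s)$. There is an $(\varepsilon,\delta)$-DP learner of $\mathrm{Point}_N^s$ that, against every adversary of Definition 1, has*
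$$\mathbb E[M]=O\Big(s\min\Big\{\frac1\delta,\frac n\varepsilon,\frac\kappa\varepsilon\Big\}\Big),\qquad\kappa=n^{2/3}\Lambda^{1/3}+\sqrt{n\lambda}+\sqrt{n\Lambda}\,\log(2n).$$

The last term of $\kappa$ is dominated by the first when $\Lambda=O(n/\log^6(2n))$. Together with Section 4, this gives the following optimal rates.

- **Finite classes.** For every non-trivial finite $\mathcal H$, the rate is $\Theta(\rho(n,1))$, with an upper constant depending on $\mathcal H$. To see this, identify points on which every hypothesis takes equal values, and use $s=N\le2^{|\mathcal H|}$.
- **All functions on $d\ge2$ points.** If $\varepsilon T\ge d^2$, the rate is $\Theta(d\,\rho(n,1))$. Thus Theorem 2(a) is the best possible bound in terms of the Littlestone dimension.
- **$\mathrm{Point}_N$ with $N\ge3$.** Corollary 7 is tight if $\log N=O(n/\log^6(2n))$ or $\log N=\Omega(n)$. In between, it is tight up to a factor $O(\log^{2/3}(2n))$, because $\min\{x,y\}\le x^{1/3}y^{2/3}$.

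The idea is to decompose the past into at most $n$ dyadic blocks, one for each level. If a short range of levels holds more than about $\lambda+\log n$ copies of an example, the learner can privately commit to its label. Otherwise the copies are spread over many levels, and most groups of copies have a comparable group at a nearby higher level. Only such pairs of groups may raise the chance of a temporary vote for the label.

An example takes part in $O(1)$ such votes for each group size, although it belongs to $n$ dyadic blocks. This is what saves privacy. Votes are also cast spontaneously on uninformative input, so the learner need not be concentrated. Appendix A gives the construction and its analysis.

## 6 Discussion

### 6.1 The concentration assumption is necessary

At $\varepsilon=1$ and $\delta=1/\log T$, the approximate-DP conjecture in [6, Section 5.4] predicts $\Omega(\log T)$ mistakes for $\mathrm{Point}_3$. Theorem 8 achieves $O((\log T)^{2/3})$, so the conjecture is false. At these parameters, concentrated learners are polynomially worse than the best learner.

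### 6.2 Connection to DP under continual observation

Cohen et al. [4] show that a private alarm which must stay silent throughout an empty stream needs $\Omega(\log T)$ events, even for $\delta$ of order $1/\log T$. A learner only needs a small error probability in each round separately. Our upper bound exploits this difference.

### 6.3 Open problems

We have not treated $\varepsilon>1$, and we analyse our learner only against oblivious adversaries. For $\mathrm{Point}_N$, a factor of at most $(\log\log T)^{2/3}$ remains in the range of $N$ described above. It is also open which parameters of a general class determine its optimal mistake bound up to absolute constants.

## A Proof of Theorem 8

The bound $O(s/\delta)$ is attained by Name & Shame [6]: keep each example with probability $\delta$, and predict $1$ exactly on the kept positive points.

For the other two bounds, we construct a *base learner* for rounds $0,\dots,2^n-1$. It is $(C,\delta/\varepsilon)$-DP and makes $O(s\min\{n,\kappa\})$ expected mistakes. Appendix C converts it into the learner of the theorem.

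### A.1 Clocks

We use the following form of the sparse vector technique. A *clock* draws $Z\ge0$ with $\Pr[Z\ge y]=1/(1+y)$. It receives weights $w_1,w_2,\ldots\ge0$, and *rings* at the first $i$ with $W_i=w_1+\dots+w_i>Z$. Thus
$$\Pr[\text{no ring up to }i]=\frac1{1+W_i},\qquad\Pr[\text{ring at }i]=\frac{w_i}{(1+W_{i-1})(1+W_i)}.$$

**Lemma 9.** *Suppose two finite weight sequences satisfy $w_i\le w_i'\le aw_i+\eta_i$, where $\eta_i\ge0$ and $\eta=\sum_i\eta_i\le a-1$. Then the laws of their ringing times are $(2\ln a,\eta)$-close.*

*Proof.* We have $1+W_i\le1+W_i'\le a(1+W_i)$. So the probabilities of ringing at $i$ satisfy $P'(i)\le aP(i)+\eta_i$ and $P(i)\le a^2P'(i)$. The probabilities of never ringing are within a factor $a$ of each other. ∎

This already gives a *simple learner*. Keep one clock for each point $x$. Before each round, feed it the weight $2^j4^{-n}$, where $j$ counts the earlier copies of $(x,1)$. Predict $1$ at $x$ once the clock has rung.

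Replacing an example affects at most two clocks, so this learner is $(4\ln2,0)$-DP. Each negative example is a mistake with probability at most $2^{-n}$. Each positive point causes at most $\sum_{j\ge0}(1+2^{j-2n})^{-1}=O(n)$ expected mistakes. The total is $O(sn)$.

### A.2 The detector

A detector reads bits $z_0,\dots,z_{2^n-1}$. A *block of level $\ell$* is an interval $[k2^\ell,(k+1)2^\ell)$ with $k$ an integer. Write $\lfloor t\rfloor_\ell$ for the left end of the level-$\ell$ block containing $t$. For $\ell\le\ell'$, let
$$\mu_t[\ell,\ell')=\#\{i:\ \lfloor t\rfloor_{\ell'}\le i<\lfloor t\rfloor_\ell,\ z_i=1\}.$$
This defines a measure on levels, supported on $[0,n)$. Its total mass is the number of ones before $t$. On levels $\ell$ and above, $\mu_t$ agrees with $\mu_{\lfloor t\rfloor_\ell}$.

The parameters are an integer $R\in[1,n]$ and a power of two $H\ge1$ with $2^H\ge n$. The *scales* are $h=1,2,4,\dots,H$, and there are $J=1+\log H$ of them. Put
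$$b_h=\big\lfloor\min\{h,\sqrt{H/h},J\}\big\rfloor,\qquad g_h=hb_h,\qquad m_h=g_hR,\qquad v_h=hb_h^2.$$
These choices give
$$\sum_h\frac1{b_h}\le10,\quad g_1=1,\quad g_h\le g_H=H,\quad g_{2h}\le4g_h,\quad v_h\le\min\{h^3,H,hJ^2\}.\tag{A.1}$$
All random choices below are independent.

**Permanent clock.** At time $t$, for every multiple $\ell<n$ of $H$ with $2^\ell\mid t$, this single clock receives the weight $4^{-H}(2^{\mu_t[\ell,\ell+H)}-1)$.

**Temporary clocks.** A *slot* is a scale $h$ together with a band of levels $[km_h,(k+1)m_h)$, where $0\le k<n/m_h$. Each slot picks a level $\ell$ uniformly among the $b_hR$ multiples of $h$ in its band. It runs a separate clock in each block $U$ of level $\ell+h$. At each $t\in U$ with $2^\ell\mid t$, that clock receives the weight $e^{-4h(1-\sigma)}$, where $\sigma$ is the number
$$\frac2{g_h}\min\big\{\mu_t[\ell,\ell+h),\ \mu_t[\ell+h,\ell+h+m_h)\big\}-1,\tag{A.2}$$
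clipped to $[0,1]$.

**Output.** At time $t$, after feeding these weights, the detector reports whether the permanent clock has rung. It also reports the score
$$S_t=\sum_{\text{slots}}v_h(Y-q).$$
Here $Y$ indicates that the slot's clock for the block containing $t$ has rung by time $t$. The number $q$ is the value of $\Pr[Y=1]$ on the all-zero input, including the randomness of the picked level. Both outputs use only bits before $t$.

For fixed $t$, the variables $Y$ are independent. The weights are monotone in $z$, so $p=\Pr[Y=1]\ge q$ on every input. Each temporary clock receives at most $2^h$ weights, so $q\le2^he^{-4h}\le1/4$.

**Lemma 10** (privacy). *The detector is $(C,n2^{-H})$-DP.*

*Proof.* Let $z'$ be obtained from $z$ by changing bit $i$ from $0$ to $1$. For each $\ell$, at most $2^H$ weights of the permanent clock change, each from $w$ to $2w+4^{-H}$. By Lemma 9, this clock is $(2\ln2,n2^{-H})$-DP.

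Fix the picked levels and a scale $h$, and write $g=g_h$ and $m=m_h$. We claim that at most seven clocks of this scale have a changed weight. Call the two time intervals counted in (A.2) the *near* and the *far* interval, respectively. If a weight changes, then in $z'$ both intervals hold more than $g/2$ ones. Moreover, one of them contains $i$ and holds at most $g$ ones.

*Case I: $i$ is in the near interval.* Then $i\in U$, so there is at most one such clock for each picked level. Suppose level $\ell$ has one. The level-$(\ell+h+m)$ block containing $i$ includes both intervals, so it holds more than $g$ ones. A near interval for a level $\ell'\ge\ell+h+m$ is a union of level-$\ell'$ blocks. If it contains $i$, it therefore also holds more than $g$ ones, and its weight does not change. So the levels in this case differ by less than $h+m\le2m$. They lie in at most three bands, which gives at most three clocks.

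*Case II: $i$ is in the far interval.* List the ones after $i$ as $i_1<i_2<\cdots$. The far interval ends where $U$ begins, so the first one in $U$ has index at most $g$. Since $U$ holds at least $\lfloor g/2\rfloor+1$ ones, it contains $i_{\lceil g/2\rceil}$ or $i_g$. Fix one of these two times, and let $\ell^*$ be the least level at which it shares a block with $i$. Then $\ell+h<\ell^*\le\ell+h+m$, which confines $\ell$ to two bands. The level and the fixed time determine $U$, so this case gives at most four clocks.

A changed weight grows by a factor of at most $e^{8h/g}=e^{8/b_h}$. By Lemma 9, independence and (A.1), the temporary clocks together are pure DP with parameter $\sum_h7\cdot16/b_h\le C$. ∎

Call a time $t$ *crowded* if $\mu_t[\ell,\ell+H)\ge6H$ for some multiple $\ell$ of $H$.

**Lemma 11** (signal). *Suppose there are $j$ ones before $t$, and let $j_0=14n/R+28H$.*

1. *If $t$ is crowded, the permanent clock is still silent with probability at most $2^{-j/(2n)}/n$.*
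2. *Otherwise, $\mathbb ES_t\ge(j-j_0)/(24R)$.*

*Proof.* (1) Let $\nu$ be the largest value of $\mu_t[\ell,\ell+H)$ over multiples $\ell$ of $H$. Then $\nu\ge\max\{6H,j/n\}$. At time $\lfloor t\rfloor_\ell$ the clock received the weight $4^{-H}(2^\nu-1)$. So it is silent with probability at most $2^{2H-\nu}\le2^{-H-j/(2n)}$.

(2) We use a Calderón–Zygmund type decomposition of the levels. Call $Q=[\ell,\ell+h)$ *heavy* if $h$ is a scale, $h\mid\ell$ and $\mu_t(Q)\ge g_h$. The maximal heavy intervals are disjoint. They carry all the mass, since $g_1=1$. Each has $\mu_t(Q)\le6g_h$: for $h<H$ because its dyadic parent is not heavy, and for $h=H$ because $t$ is not crowded.

Call a maximal heavy interval *good* if $\mu_t[\ell+h,\ell+h+m_h)\ge g_h$. If it is not good, its extension $Q^*=[\ell,\ell+h+m_h)$ has mass at most $7g_h\le7|Q^*|/R$. All these extensions lie in $[0,n+2HR)$. A minimal subfamily with the same union covers each level at most twice. So their union has mass at most $14(n+2HR)/R=j_0$, and hence
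$$\sum_{Q\text{ good}}g_h\ge(j-j_0)/6.$$

For a good $Q=[\ell,\ell+h)$, the slot of scale $h$ whose band contains $\ell$ picks $\ell$ with probability $1/(b_hR)$. In that case its clock receives weight $1$ at time $\lfloor t\rfloor_\ell$. It has then rung with probability at least $1/2$, compared with at most $1/4$ on the zero input. By monotonicity, all other picks contribute non-negatively to $\mathbb ES_t$. Therefore
$$\mathbb ES_t\ge\sum_{Q\text{ good}}\frac{v_h}{4b_hR}=\sum_{Q\text{ good}}\frac{g_h}{4R}\ge\frac{j-j_0}{24R}.\qquad∎$$

**Lemma 12** (noise). *There is $V=O(n/R)$ such that, for every $t$:*

1. *on the zero input, $\mathbb Ee^{\phi S_t}\le e^{\phi^2V/2}$ for $|\phi|\le1/J^2$;*
2. *on every input, $\mathbb Ee^{-\phi S_t}\le e^{-\phi\mathbb ES_t/2+\phi^2V/2}$ for $0\le\phi\le1/H$.*

*Proof.* Let $V=\sum_{\text{slots}}v_h^22^he^{-3h}$, so that $\sum_{\text{slots}}qv_h^2e^h\le V$. Each scale has at most $2n/R$ slots, and $v_h\le h^3$. Hence $V=O(n/R)$.

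In (1) we have $|\phi|v_h\le h$. A slot therefore contributes at most $q(e^{\phi v_h}-1-\phi v_h)\le q\phi^2v_h^2e^h/2$ to the logarithm of the expectation.

In (2) a slot contributes at most $-\phi v_h(p-q)+\phi^2v_h^2p/2$. Now use $v_h^2p\le v_h^2q+Hv_h(p-q)$ and sum over slots. ∎

### A.3 The base learner

If $\lambda=n$, use the simple learner. Otherwise, let $H$ be the least power of two with $H\ge\log(2n\varepsilon/\delta)=\lambda+\log n$, and put
$$\kappa_0=n^{2/3}\Lambda^{1/3}+\sqrt{nH}+J\sqrt{n\Lambda}.$$
Since $H\le2(\lambda+\log n)$ and $J=O(\log(2n))$, we have $\kappa_0=O(\kappa)$. If $\kappa_0>n$, again use the simple learner. Otherwise, set
$$R=\lfloor n/\kappa_0\rfloor,\qquad\tau=4\big(\sqrt{V\Lambda}+J^2\Lambda\big).$$

For each pair $(x,y)$, run an independent detector on the bits that mark the occurrences of $(x,y)$. Call its score $S_t^{x,y}$. Define $\hat f_t(x)$ as follows.

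- If the permanent clock of some $(x,y)$ has rung, predict $y$. If both have rung, predict $0$.
- Otherwise, predict $1$ exactly when $S_t^{x,1}-S_t^{x,0}>\tau$.

Replacing an example changes one bit in each of two detectors. By Lemma 10, the learner is $(C,2n2^{-H})$-DP, and $2n2^{-H}\le\delta/\varepsilon$.

Fix a realisable sequence and a point $x$ with true label $y$. The detector of $(x,1-y)$ sees only zeros, so its permanent clock never rings. Consider the round $t$ in which $x$ appears after $j$ earlier appearances. Write $S=S_t^{x,y}$ and $S^\circ=S_t^{x,1-y}$. A mistake requires both that the permanent clock of $(x,y)$ is silent and that the scores give the wrong label. These two events are independent.

For either label, wrong scores imply $S-S^\circ\le\tau$. Let $\phi_1=1/(H+J^2+\sqrt V)$. If $t$ is not crowded, Markov's inequality and Lemmas 11 and 12 bound the probability of wrong scores by
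$$\pi_j=\min\Big\{1,\ \exp\Big(1+\phi_1\tau-\frac{\phi_1(j-j_0)}{48R}\Big)\Big\}.$$
Summing a geometric series gives
$$\sum_j\sqrt{\pi_j}=O\Big(j_0+R\tau+\frac R{\phi_1}\Big)=O\Big(\frac nR+RH+RJ^2\Lambda+\sqrt{nR\Lambda}\Big)=O(\kappa_0).$$
The last step uses $nH\le\kappa_0^2$, $nJ^2\Lambda\le\kappa_0^2$ and $n^2\Lambda\le\kappa_0^3$. By Lemma 11, crowded rounds contribute at most $\sum_j2^{-j/(2n)}/n=O(1)$ expected mistakes. Hence each of the at most $s$ positive points costs $O(\kappa_0)$.

If $y=0$, wrong scores mean $S^\circ-S>\tau$. Since $p\ge q$ in every slot, $S$ stochastically dominates the score on the zero input. Apply Lemma 12(1) with $\pm\phi$, where $\phi=\min\{\sqrt{\Lambda/V},1/J^2\}$. In every round,
$$\Pr[S^\circ-S>\tau]\le e^{-\phi\tau+\phi^2V}\le e^{-3\Lambda}\le(s/N)^2.$$
So an uncrowded round costs at most $\min\{(s/N)^2,\pi_j\}\le(s/N)\sqrt{\pi_j}$. By independence, the crowded rounds together cost $O((s/N)^2)$. Each negative point therefore costs $O(s\kappa_0/N)$.

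The total over all points is $O(s\kappa_0)=O(s\min\{n,\kappa\})$. ∎

## B Proof of Lemma 4

(i) The map $f\mapsto\tilde f$ is a convolution on $\mathbb Z$. Its Fourier multiplier has modulus $2|\sum_{j\le D}\sin(j\omega)/j|$. Let $0<\omega\le\pi$. The terms with $j\le1/\omega$ sum to at most $1$ in absolute value. By Abel summation, the remaining terms sum to at most $\omega/\sin(\omega/2)\le\pi$ in absolute value. The multiplier is thus at most $2(1+\pi)<9$, and Parseval's identity gives the claim.

(ii) We use the dyadic form of the John–Nirenberg inequality [11]. Let $K$ be a power of two, let $F:[K]\to\mathbb R$, and write $F_Q$ for the mean of $F$ on $Q$. Suppose that the mean of $|F-F_Q|$ on $Q$ is at most $B$ for every dyadic interval $Q$. Then, for all $y\ge0$, the fraction of points with $|F-F_{[K]}|>y$ is at most $Ce^{-cy/B}$.

Let $Q$ have length $q$. Write $f=f'+f''$, where $f'$ keeps the at most $3q$ entries within distance $q$ of $Q$. By (i), the mean of $|\widetilde{f'}|$ on $Q$ is at most $9\sqrt3$.

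On each of the rays $j>q$ and $j<-q$, the kernel $j^{-1}\mathbb I\{|j|\le D\}$ is monotone and has total variation at most $1/q$. So $\widetilde{f''}$ changes by at most $2/q$ between consecutive points of $Q$, and by at most $2$ over all of $Q$.

Thus $F=\tilde f$ satisfies the hypothesis with $B=18\sqrt3+2$. Also $|F_{[K]}|\le9$ by (i). Integrating the tail bound proves (ii). ∎

## C Extending the bounds to all $\varepsilon\le1$

**Lower bound (proof of Lemma 3).** Let $r=\lfloor1/\varepsilon\rfloor$ and $p=\alpha/2$. Split the window into $2^n$ batches of $r$ rounds. If $z_t=0$, fill batch $t$ with $s_{\rm eq}$. If $z_t=1$, let each round of the batch independently hold $s_{\rm dif}$ with probability $p$, and $s_{\rm eq}$ otherwise. Let $\xi_t$ be the fraction of hypotheses in batch $t$ that mislabel $s_{\rm dif}$. The law of $(\xi_1,\dots,\xi_t)$ depends only on $z_1,\dots,z_t$, and property 1 holds by construction.

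Randomising one round in this way replaces the output law $P$ by $P'=(1-p)P+pP_1$, where $P_1$ is $(\varepsilon,\delta)$-close to $P$. On every event,
$$(1-p\varepsilon)P-p\delta\le P'\le(1+2p\varepsilon)P+p\delta.$$
So $P$ and $P'$ are $(2p\varepsilon,2p\delta)$-close. Chaining this over the $r$ rounds of a batch gives parameters $2p\varepsilon r\le\alpha$ and $2p\delta re^\alpha\le2\alpha\delta/\varepsilon$.

The hypothesis in a round is independent of that round's coin. So the expected number of mistakes in the window is at least $pr\,\mathrm{cost}(z)\ge\alpha\,\mathrm{cost}(z)/(4\varepsilon)$. Some outcome of the coins attains at least this value. ∎

**Upper bound (end of the proof of Theorem 8).** Let the base learner be $(\varepsilon_0,\delta/\varepsilon)$-DP, where $\varepsilon_0\ge1$ is an absolute constant. Split the game into batches of $r=\lceil e^{\varepsilon_0}/\varepsilon\rceil$ rounds. There are at most $\lceil\varepsilon T/2\rceil\le2^n$ batches. Use the base learner's current hypothesis throughout a batch, and then give it one uniformly random example from that batch. The last batch never affects the output, so in the analysis we may pad it with consistent examples.

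The example picked from a batch is independent of the hypothesis used in that batch. So the expected number of mistakes is at most $r$ times that of the base learner, which gives $O(s\min\{n,\kappa\}/\varepsilon)$.

For privacy, let $P,P'$ be the output laws on neighbouring sequences. Let $P_1$ be $P$ conditioned on picking the changed position. Conditioned on not picking it, the two laws agree, so $P\le P'+P_1/r$ on every event. Comparing $P_1$ with each possible pick from that batch of the second sequence gives $P_1\le e^{\varepsilon_0}P'+\delta/\varepsilon$. Hence $P\le(1+\varepsilon)P'+\delta$. By symmetry, the learner is $(\varepsilon,\delta)$-DP. ∎
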